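# The Minimax Cost of Noisy Comparisons in Personalized Alignment with Multidimensional Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Automated verifiers can give each response of a language model $d$ cheap scores, while the user's trade-off among those scores must be learned from costly comparisons. A recent method selects comparisons through a learned preference cone, but its guarantee is relative to that cone and does not control the user's utility. In this paper, we determine the minimax regret in the user's true linear utility when one noisy comparison is available per prompt. Candidate pools may be adversarial and arbitrarily large. No link function is assumed: a utility difference $z$ need only bias the label toward the better response by at least $\theta|z|^\alpha$. For constant $\theta$ and sufficiently long horizons $T$, the minimax regret is

$$d^{\,1+\frac{2\alpha}{1+2\alpha}}\quad(\alpha\le\tfrac12),\qquad\qquad d^{\frac{1+\alpha}{2\alpha}}\,T^{1-\frac1{2\alpha}}\quad(\alpha\ge\tfrac12).$$

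The bounds match up to logarithms, with a further factor $d^{o(1)}$ when $0<\alpha<1/2$. In particular, bounded label noise permits regret $\widetilde O(d)$, and regret is polylogarithmic in $T$ exactly when $\alpha\le1/2$. The results concern the number of comparisons; the learner is not computationally efficient.

## 1 Introduction

Online preference alignment alternates between sampling responses and asking a user to compare them. The user's time is the scarce resource. Zhang et al. (2026) proposed saving it with cheap scores, such as correctness and clarity, that place each response in $\mathbb R^d$. Their method builds a cone from past comparisons, and they bound how often it selects a response dominated under that cone. As they note, this does not yield convergence in the true reward or a label complexity for a target reward.

Guarantees in the true utility mostly come from two lines of work. Contextual dueling bandits typically specify how utility differences generate labels, through a link function such as Bradley–Terry (Saha, 2021; Bengs et al., 2022). Inference methods instead sort a sample from a fixed pool and discard the responses that the sorted order rules out (Kane et al., 2017; Cohen-Addad et al., 2025).

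Neither fits a user whose reliability changes from prompt to prompt and who labels only one pair per pool. Such labels follow no common link, and they cannot be verified by asking again. This leads to our question: *how much utility must be lost while learning such a user, and how does the loss depend on the number of scores?*

In this paper, we answer this question for every polynomial rate at which labels may deteriorate near a tie. The table suppresses logarithms and $\theta$.

| Noise exponent | Minimax regret | Comparisons sufficient for shortfall $\varepsilon$ |
|---|---|---|
| $\alpha=0$ (bounded noise) | $d$ | $d/\varepsilon$ |
| $0<\alpha<1/2$ | $d^{1+2\alpha/(1+2\alpha)}$, up to $d^{o(1)}$ | $d^{1+2\alpha/(1+2\alpha)}/\varepsilon$ |
| $\alpha\ge1/2$ | $d^{(1+\alpha)/(2\alpha)}T^{1-1/(2\alpha)}$ | $d^{1+\alpha}/\varepsilon^{2\alpha}$ |
| $\alpha=1$ (includes Bradley–Terry) | $d\sqrt T$ | $d^2/\varepsilon^2$ |

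The main obstacle is that a good response can hide among $d$ others, so that each comparison carries only about $1/d$ bits. Counting information in the usual way then suggests regret $d^2$ even under bounded noise. We construct a potential that gives extra weight to rare but large reversals of the expected order, and whose initial value is still $\widetilde O(d)$. A geometric inequality shows that a large shortfall always forces a comparison that is valuable under this potential.

## 2 Preliminaries

This section describes the user and relates utility to preference cones.

### 2.1 Scores and Labels

We identify a response with its score vector in $[0,1]^d$, where $d\ge2$. Scores are taken to be rational, which avoids measurability questions. A *pool* is a finite nonempty set of responses.

The user has an unknown weight vector $w^*\in[-1,1]^d$ and utility $\langle w^*,x\rangle$. Utilities within a pool differ by at most $1$. This is automatic if $\|w^*\|_1\le1$.

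Comparing $x$ with $y$ returns a label $o\in\{-1,+1\}$ with mean $b(x,y)=-b(y,x)$. We call $b$ the *bias function*.

**Assumption 1 (Link-free noise).** There are known $\theta\in(0,1]$ and $\alpha\ge0$ such that, for all $x,y$ in the pool and $z=\langle w^*,x-y\rangle$,
$$z\,b(x,y)\ \ge\ \theta|z|^{1+\alpha}.$$

This is a version of the comparison model of Jamieson et al. (2012). Labels on ties are unrestricted. The case $\alpha=0$ is Massart noise. The case $\alpha=1$ contains Bradley–Terry and probit labels whose temperature is bounded above but otherwise varies arbitrarily with the prompt and the pair.

### 2.2 Preference Cone

Suppose the user has a latent cone $\{v:\langle w_k,v\rangle\ge0\text{ for all }k\}$ with nonzero rows $w_k$. Following Zhang et al. (2026), define the preference gap of a response $a$ in a pool $X$ by
$$\Delta(a)=\max_{x\in X}\min_k\frac{\langle w_k,x-a\rangle}{\|w_k\|_1}.$$
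If $w^*$ is a convex combination of the normalized rows, then $\Delta(a)\le\max_{x\in X}\langle w^*,x-a\rangle$. Our upper bound then controls the cumulative gap under the *true* cone, whatever its number of facets.

## 3 Our Approach

This section states the protocol, constructs the learner and gives its guarantee.

### 3.1 Problem Formulation

In each round $t=1,\dots,T$:

1. An adversary, who knows $w^*$ and the past, chooses a pool $X_t$ and a bias function $b_t$ satisfying Assumption 1. The learner sees $X_t$.
2. The learner serves a response $a_t\in X_t$ and selects $x_t,y_t\in X_t$ for annotation.
3. The learner observes one label with mean $b_t(x_t,y_t)$.

Performance is the total shortfall of the served responses:
$$\operatorname{Regret}(T)=\sum_{t=1}^T\max_{x\in X_t}\langle w^*,x-a_t\rangle.$$
The annotated pair need not contain the served response, and its utility is not charged.

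### 3.2 Potential Construction

Let $\tau$ be the largest power of two not exceeding $(2dT/\theta)^{-10}$, and set
$$L=\ln(1/\tau),\qquad A=10\sqrt L,\qquad \eta=\frac{\tau}{48A\sqrt d}.$$

A *channel* has a weight $\lambda$ and a positive definite precision matrix $Q$. It maps $w$ to $Y\sim\mathcal N(Q^{1/2}w,I)$. Channels are accounting devices; the learner never observes their outputs.

We use one *fixed* channel, with $\lambda=1$ and $Q=\eta^{-2}I$. We also use one *adjustable* channel for each $\lambda\in\{1,2,4,\dots,1/\tau\}$. Define
$$\operatorname{pen}(Q)=\tfrac12\left[\operatorname{tr}(\eta^2Q)-\ln\det(\eta^2Q)\right]\ge0 .$$
Let $\mathcal F$ consist of all finite continuous functions on $[-1,1]^d$ of the form
$$F(w)=\sum_{\text{channels}}\Big[\lambda\,\mathrm{KL}\big(\mathcal N(Q^{1/2}w,I)\,\big\|\,P\big)+\operatorname{pen}(Q)\Big].\tag{1}$$
Each channel has its own reference distribution $P$, and each adjustable channel has its own $Q$. Every $F\in\mathcal F$ is nonnegative.

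The initial function $F_1$ uses $P=\mathcal N(0,(1+\eta^{-2})I)$ in the fixed channel. In the other channels it uses $Q=I/(\lambda d)$ and $P=\mathcal N(0,I)$. Each of the $O(L)$ terms is $O(dL)$, so
$$\max_wF_1(w)=O(dL^2).\tag{2}$$

### 3.3 Response Pair Selection

The learner's state is a function $F_t\in\mathcal F$. For a pool $X$, let $\Omega_X$ be the compact set of pairs $(w,b)$ allowed by Section 2.1.

A *move* $(a,x,y,F_+,F_-)$ specifies a served response, an annotated pair, and a next state for each label. Its cost against $(w,b)\in\Omega_{X_t}$ is
$$\max_{x'\in X_t}\langle w,x'-a\rangle+\Lambda\left[\frac{1+b(x,y)}2F_+(w)+\frac{1-b(x,y)}2F_-(w)-F_t(w)\right],\tag{3}$$
where $\Lambda>0$ is specified in Appendix A.2.

> **Algorithm 1.** In round $t$:
>
> 1. Choose a finitely supported distribution over moves whose worst-case expected cost is within $1/T$ of the infimum over such distributions.
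> 2. Draw a move, serve $a$, and compare $x$ with $y$.
> 3. Set $F_{t+1}=F_+$ if the label is $+1$, and $F_{t+1}=F_-$ otherwise.

### 3.4 Theoretical Analysis

Write
$$\beta=\max\{1,2\alpha\},\qquad D_\alpha=\begin{cases}d^{\,1+2\alpha/(1+2\alpha)},&\alpha\le1/2,\\ d^{\,1+\alpha},&\alpha\ge1/2.\end{cases}$$

**Theorem 1.** Under Assumption 1, for every $w^*$ and every adaptive adversary, Algorithm 1 satisfies
$$\mathbb E\operatorname{Regret}(T)\le C\log^C\!\Big(\frac{2dT}\theta\Big)\Big(\frac{D_\alpha}{\theta^2}\Big)^{1/\beta}T^{1-1/\beta},$$
where $C$ depends only on $\alpha$.

**Remark 1.** The bound does not involve the pool size, and it requires no gap or coverage assumption. For $0<\alpha\le1/2$, labels may approach coin flips near a tie, yet regret is still polylogarithmic in $T$.

**Proposition 1 (Label complexity).** Suppose pools are i.i.d., as when prompts are i.i.d. and responses come from a fixed model. Then $\widetilde O(D_\alpha/(\theta^2\varepsilon^\beta))$ comparisons yield a selection policy whose expected utility on a fresh pool is within $\varepsilon$ of that of the pool's best response.

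Both statements are proved in Appendix A.

## 4 Hard Instances

This section examines the limits of Theorem 1 through three questions. **Q1:** is its growth in $T$ necessary? **Q2:** is the exponent of $d$ correct below $\alpha=1/2$? **Q3:** could a latent cone alone replace Assumption 1?

**Theorem 2.** For every learner, there are a user and an adversary satisfying Assumption 1 for which $\mathbb E\operatorname{Regret}(T)$ is at least:

- **(a)** $c\min\{T,\ d/\theta^2\}$, if $\alpha=0$;
- **(b)** $c\min\big\{T,\ (D_\alpha/\theta^2)^{1/\beta}T^{1-1/\beta}/\sqrt{\log(2T)}\big\}$, if $\alpha\ge1/2$;
- **(c)** $c\,d^{-\delta}D_\alpha/\theta^2$, if $0<\alpha<1/2$, $d\ge d_0$ and $T\ge d^2/\theta^2$.

In (a) and (b), $c>0$ is absolute. In (c), $\delta\in(0,1)$ is arbitrary, and $c>0$ and $d_0$ depend only on $\alpha$ and $\delta$.

This answers **Q1** and **Q2**. Parts (a) and (b) use one fixed pool. Their proof also bounds the shortfall of a final recommendation, so Proposition 1 is tight up to logarithms for $\alpha\ge1/2$. Part (c) uses i.i.d. pools of at most $d$ responses.

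**Proposition 2 (A cone alone is insufficient).** Let $N=\lfloor e^{d/100}\rfloor\ge6$. Suppose labels are correct on pairs ordered by the latent cone and are fair coins on all other pairs. There is a fixed pool such that, for every learner, some cone with $2d$ rows has the following property. With probability at least $1/2$, every response served in the first $\lfloor N/6\rfloor$ rounds has preference gap at least $3/25$.

Thus labels must carry information about trade-offs, which answers **Q3**. The proofs are in Appendix B.

## 5 Related Work

This section identifies the closest results and the sources of our tools.

**Preference cones and comparison queries.** Zhang et al. (2026) motivate our protocol. Their regret counts dominated queries under a learned cone, whereas ours measures true utility. Using a short sorted list to control an entire pool is an idea of Kane et al. (2017). It was developed for maximization by Zhang, Tatti and Gionis (2023), Cohen-Addad et al. (2025) and Zilberstein et al. (2026). On a fixed pool of $N$ items with exact labels, it gives $\widetilde O(d\log N)$ comparisons, with polylogarithmic dependence on the accuracy. Hopkins et al. (2020) treat noisy comparisons for classification. Lemma 4 also builds a list, but the learner never verifies its order.

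**Dueling bandits and contextual recommendation.** With a known link, contextual dueling bandits attain regret of order $d\sqrt T$ while charging both compared responses (Saha, 2021; Bengs et al., 2022). For our regret, Theorem 1 attains that order without a link. Contextual recommendation charges the served response, as we do, but reveals the best response in every round (Gollapudi et al., 2021). Horizon-independent bounds are now known under that stronger feedback (Cai et al., 2026; Sakaue, 2026; Gupta et al., 2026).

**Information-theoretic methods.** Comparing regret with information gain follows Russo and Van Roy (2016). General potentials and their conversion into worst-case strategies appear in Lattimore and Szepesvári (2019) and Lattimore and György (2021). Lemma 1 combines the connection between information and estimation error (Guo et al., 2005) with soft thresholding (Donoho and Johnstone, 1994). We also use the elliptical potential argument (Abbasi-Yadkori et al., 2011) and the classical Rademacher–Menshov decomposition. The lower bounds use perceptron updates and the high-degree hiding familiar from planted satisfiability (Feldman et al., 2015). To our knowledge, the potential (1), Lemma 4 and the resulting minimax law are new.

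## 6 Conclusion

We determined how the loss in personalization scales with the number of scores and the reliability of close comparisons. The dependence on both the horizon and the dimension changes at $\alpha=1/2$.

Our learner knows $\alpha$ and $\theta$, and it solves an infinite-dimensional game in each round. It selects among sampled responses, so the results do not analyze gradient updates of the language model. Efficient implementation, and the factor $d^{o(1)}$ for $0<\alpha<1/2$, remain open.

## Appendix A. Proof of Theorem 1

In this appendix, $\lesssim$ hides a factor $CL^C$, with $C$ depending only on $\alpha$.

Fix a pool $X$ and any distribution $\mu$ on $\Omega_X$, and draw $(w,b)\sim\mu$. In each adjustable channel, choose $Q$ to minimize
$$\lambda I(w;Y)+\operatorname{pen}(Q).\tag{4}$$
A minimizer exists because the information is continuous and nonnegative, while the penalty diverges when an eigenvalue tends to $0$ or $\infty$.

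Let $o$ be the label of a pair $(x,y)$, drawn independently of the channel noises. Define the *value* of the pair by
$$g(x,y)=\sum_{\text{channels}}\lambda\,I(Y;o)\ge0 .$$

For every $F\in\mathcal F$, there are $F_\pm\in\mathcal F$ such that
$$\mathbb E[F(w)-F_o(w)]\ge g(x,y).\tag{5}$$
Indeed, the expected divergence in (1) is at least $I(w;Y)$, so $\mathbb EF$ is at least the sum of the optimal values of (4). Let $F_o$ use the optimal precisions, and take $P$ to be the law of $Y$ given $o$. This is a Gaussian mixture with bounded centers, so $F_o$ is finite and continuous. Its expected divergence in each channel is $I(w;Y\mid o)=I(w;Y)-I(Y;o)$, which proves (5).

### A.1 Technical Lemmas

For a pair $(x,y)$, write $v=x-y$, $z=\langle w,v\rangle$ and $\sigma=\mathbb E|z|$. Each channel output determines
$$\tilde z=v^\top Q^{-1/2}Y=z+s\xi,\qquad s^2=v^\top Q^{-1}v,$$
where $\xi$ is standard normal and independent of $(w,b,o)$. Let $p_0=\Pr(|\xi|>A)\le2\tau^{50}$.

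**Lemma 1 (Resolution of the optimal channels).** If $\sigma\ge\tau$ and $t\in[\tau/4,1]$, then some channel satisfies
$$sA\le t/4\qquad\text{and}\qquad\lambda\ge\frac{\max\{1,t/\sigma\}}{64A^2}.$$

**Proof.** Consider an adjustable channel, and let $e=\mathbb E\operatorname{Var}(z\mid Y)$. Replacing $Q$ by $Q+hvv^\top$ is equivalent to also observing $\sqrt h\,z$ with independent standard Gaussian noise. Since Gaussians maximize entropy at a given variance, this adds at most $he/2$ to the information. Optimality in (4), with $h\downarrow0$, gives
$$s^2\le\lambda e+\eta^2\|v\|_2^2\le\lambda e+\eta^2d.\tag{6}$$

Estimate $z$ by $\operatorname{sign}(\tilde z)(|\tilde z|-sA)_+$. If $|\xi|\le A$, the error is at most $\min\{|z|,2sA\}$. Otherwise it is at most $2s|\xi|$. Hence
$$e\le2sA\sigma+4s^2\sqrt{3p_0}.$$
We have $4\lambda\sqrt{3p_0}\le1/2$ because $\lambda\le1/\tau$. Substituting into (6) gives $s^2\le4\lambda A\sigma s+2\eta^2d$, and therefore
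$$sA\le4\lambda A^2\sigma+A\eta\sqrt{2d}\le4\lambda A^2\sigma+\tau/32 .$$

If $t\ge32A^2\sigma$, take the largest power of two $\lambda\le t/(32A^2\sigma)$. Otherwise take the fixed channel, for which $sA\le\tau/48$. ∎

**Lemma 2 (Value of one comparison).** If $\mathbb Ez\le0$, $\sigma\ge\tau$ and $t\in[\tau,1]$, then
$$\theta^2\max\{t,\sigma\}^{1+2\alpha}\Pr(z\ge t)\lesssim\sigma\,\big(g(x,y)+\tau\big).$$

**Proof.** Write $b=b(x,y)$, $\bar b=\mathbb Eb$ and $h=\frac\theta2(\max\{t,\sigma\}/8)^\alpha$.

Assumption 1 gives $b\ge\theta(t/2)^\alpha$ when $z\ge t/2$, and $b\le-\theta(\sigma/8)^\alpha$ when $z\le-\sigma/8$. These two bounds are at least $2h$ apart, so one of the following cases holds.

*Case 1: $b-\bar b\ge h$ whenever $z\ge t/2$.* Take the channel supplied by Lemma 1, and let $E=\{\tilde z\ge3t/4\}$. When $|\xi|\le A$, the event $z\ge t$ implies $E$, and $E$ implies $z\ge t/2$. Thus
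$$\mathbb E[(o-\bar b)\mathbf 1_E]\ge h\Pr(E)-3p_0,\qquad\Pr(E)\ge\Pr(z\ge t)-p_0.$$
Pinsker's inequality and $u^2/2\ge(hu-h^2/2)\mathbf 1_E$ give
$$I(Y;o)\ge\tfrac12\mathbb E\big(\mathbb E[o\mid Y]-\bar b\big)^2\ge\tfrac{h^2}2\Pr(z\ge t)-4p_0 .$$
Multiplying by the channel weight, we obtain
$$h^2\max\{1,t/\sigma\}\Pr(z\ge t)\lesssim g(x,y)+\tau,\tag{7}$$
which is the claim.

*Case 2: $b-\bar b\le-h$ whenever $z\le-\sigma/8$.* Since $\mathbb Ez\le0$, we have $\mathbb E(-z)_+\ge\sigma/2$. Values below $\sigma/4$ contribute at most $\sigma/4$. Split the remaining values into $O(L)$ dyadic ranges. Some $t'\in[\sigma/4,1]$ then satisfies $t'\Pr(z\le-t')\gtrsim\sigma$.

The argument of Case 1, with signs reversed and threshold $t'$, gives $h^2\lesssim g(x,y)+\tau$. Markov's inequality gives $\max\{1,t/\sigma\}\Pr(z\ge t)\le1$, so (7) holds again. ∎

**Lemma 3 (Almost decreasing sequences).** Let $u_0,\dots,u_N$ be real, with $N\ge1$, and let $\ell=1+\log_2N$. For each dyadic interval $J=[i2^j,(i+1)2^j]\subseteq[0,N]$ with $j\ge0$, let $U_J$ be the positive part of the increase of $u$ across $J$. Put $S=(\sum_JU_J^2)^{1/2}$. For every $k\le N$,
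$$u_k-u_0\le2\ell S,\qquad\Big(\sum_{i=1}^k(u_i-u_{i-1})^2\Big)^{1/2}\le2(u_0-u_k)_++3\ell S.$$

**Proof.** Every interval with integer endpoints splits into at most $2\ell$ dyadic intervals. By Cauchy–Schwarz, the increases across $K$ intervals with disjoint interiors sum to at most $\sqrt{2\ell K}\,S$. Taking $K=1$ proves the first bound.

Remove the $K$ largest downward steps from $[0,k]$. At most $K+1$ intervals remain, so the removed steps have total size at most $(u_0-u_k)_++2\sqrt{\ell K}\,S$. The $K$-th largest downward step is therefore at most
$$(u_0-u_k)_+/K+2S\sqrt{\ell/K}.$$
The Euclidean norm of the downward steps is thus at most $2(u_0-u_k)_++2\ell S$. The upward steps have norm at most $S$. ∎

**Lemma 4 (Rare reversals imply small shortfall).** Let $q\in[1,2]$ and $g\ge\sqrt\tau$. Suppose every pair with $\mathbb Ez\le0$ and $\sigma\ge\tau$ satisfies
$$\max\{t,\sigma\}^q\Pr(z\ge t)\le g\sigma\qquad\text{for all }t\in[\tau,1].\tag{8}$$
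If $a$ maximizes $\mathbb E\langle w,\cdot\rangle$ over $X$, then
$$\mathbb E\max_{x\in X}\langle w,x-a\rangle-\frac1T\lesssim d^{1-1/q}g .$$

**Proof.** Put $\kappa=d^{1-1/q}$. Order the pool by nondecreasing mean gap $\gamma(x)=\mathbb E\langle w,a-x\rangle\in[0,1]$, starting with $a$. Let $x^*$ be the first maximizer of $\langle w,\cdot\rangle$, and let $r=\langle w,x^*-a\rangle$.

Let $\varepsilon$ range over the powers of two in $[1/(2T),1]$. Then
$$\mathbb Er\le1/T+\sum_\varepsilon\varepsilon\Pr(r\ge\varepsilon).$$
For each $\varepsilon$, partition the pool into shells indexed by $G\in\{\varepsilon,2\varepsilon,\dots,1\}$. The first shell is $\{\gamma\le\varepsilon\}$, and the others are $\{G/2<\gamma\le G\}$.

Fix $\varepsilon$ and a nonempty shell $G$. Let $E$ be the event that $r\ge\varepsilon$ and $x^*$ lies in this shell. It suffices to prove
$$\varepsilon\Pr(E)\lesssim\kappa g.\tag{9}$$

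*Step 1: a short list.* Set $R=\max\{4,\ Gd^{-1/q}/\varepsilon\}$. Starting with $y_0=a$, scan the remaining responses with $\gamma\le G$ in order. Given the current list $y_0,\dots,y_k$, let
$$V_k=\tau^2I+\sum_{i=1}^k(y_i-y_{i-1})(y_i-y_{i-1})^\top .$$
Append the scanned response $x$ if it is the first response of the shell, or if
$$(x-y_k)^\top V_k^{-1}(x-y_k)>1/R.$$

With at most one exception, each addition multiplies the determinant by at least $1+1/R$. The trace bound on the determinant gives $k\le1+2Rd\ln(1+k/\tau^2)$ at every stage. Since $R\le4T$, the final list $y_0,\dots,y_N$ has $N=O(RdL)$. If $N=0$, every scanned response has utility within $\tau\sqrt d<\varepsilon$ of that of $a$, so $E$ is empty. Assume $N\ge1$.

Apply Lemma 3 to $u_i=\langle w,y_i\rangle$, noting that $\ell=O(L)$. On $E$, let $y_k$ be the last list element at or before $x^*$. It belongs to the shell. The rule for appending responses gives
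$$\langle w,x^*-y_k\rangle\le\sqrt{w^\top V_kw/R}.$$
Because $R\ge4$, Lemma 3 implies
$$r\le(u_k-u_0)_++\frac{3\ell S}{\sqrt R}+\tau\sqrt d .$$
We have $\tau\sqrt d\le\varepsilon/3$. Hence, on $E$, at least one of the following holds:

- **(i)** some list element in the shell beats $a$ by at least $\varepsilon/3$;
- **(ii)** $S\ge\sqrt R\,\varepsilon/(12\ell)$.

*Step 2: event (i).* If $R=4$, the first bound of Lemma 3 shows that (i) implies (ii).

If $R>4$, then $G>4\varepsilon$. Every response in the shell therefore has $\sigma>G/2$ when paired with $a$. Apply (8) and take a union bound over the list. Since $Rd=G\kappa/\varepsilon$,
$$\varepsilon\Pr(\text{i})\lesssim\varepsilon Rd\,gG^{1-q}=\kappa gG^{2-q}\le\kappa g .$$

*Step 3: event (ii).* Summing (8) over dyadic thresholds gives
$$\mathbb Ez_+^q\le C_1Lg\sigma+\tau\tag{10}$$
for every pair with $\mathbb Ez\le0$, where $C_1$ is absolute. When $\sigma<\tau$, this follows directly from $|z|\le1$. We may assume $\varepsilon\ge4C_1L\kappa g$, since otherwise (9) is immediate.

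For a dyadic interval $J=[i,j]$, the pair $(y_j,y_i)$ has
$$\sigma_J=\gamma(y_j)-\gamma(y_i)+2\mathbb EU_J.$$
There are at most $2N$ such intervals, and their mean gaps sum to at most $\ell G$.

Put $\zeta=\varepsilon d^{-1/q}$, so that $\zeta^{q-1}\ge\varepsilon/\kappa$. Then $U_J\le\zeta+\kappa U_J^q/\varepsilon$. Writing $Z=\sum_J\mathbb EU_J^q$ and summing (10), we get
$$Z\le C_1Lg\,(\ell G+4N\zeta+2\kappa Z/\varepsilon)+2N\tau .$$
The coefficient of $Z$ on the right is at most $1/2$, and $\tau\le g\zeta$. Thus $Z\lesssim g(G+R\varepsilon\kappa)$.

Since $q\le2$, we have $S^q\le\sum_JU_J^q$. Markov's inequality gives
$$\varepsilon\Pr(\text{ii})\lesssim g\,\frac{G+R\varepsilon\kappa}{R^{q/2}\varepsilon^{q-1}}\le g\left[\frac G{(R\varepsilon)^{q-1}}+\kappa(R\varepsilon^2)^{1-q/2}\right]\le3\kappa g .$$
The last step uses $R\varepsilon\ge Gd^{-1/q}$, $G\le1$ and $R\varepsilon^2\le4$. This proves (9). ∎

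### A.2 Proof of Theorem 1

*One round against a distribution.* Let $g^*=\max_{x,y}g(x,y)$. By Lemma 2, the inequality in (8) holds with exponent $1+2\alpha$ and constant
$$g_0=CL^C(g^*+\sqrt\tau)/\theta^2.$$
If $\alpha\le1/2$, apply Lemma 4 with $q=1+2\alpha$ and $g=g_0$.

If $\alpha>1/2$, then (8) also holds with $q=2$ and $g=g_0^{1/(2\alpha)}$. When $\max\{t,\sigma\}\ge g$, this follows by dividing by $\max\{t,\sigma\}^{2\alpha-1}$. Otherwise it follows from $\max\{t,\sigma\}\Pr(z\ge t)\le\sigma$. So Lemma 4 applies again.

In both cases, with $\Gamma=CL^CD_\alpha/(d\theta^2)$ for a suitable $C$,
$$\mathbb E\max_{x\in X}\langle w,x-a\rangle\le\frac1T+\big(\Gamma(g^*+\sqrt\tau)\big)^{1/\beta}.\tag{11}$$

Set $\bar r=(\Gamma d/T)^{1/\beta}$ and $\Lambda=\bar r^{1-\beta}\Gamma$, so that $\Lambda d=\bar rT$. For $u\ge0$ we have $u^{1/\beta}\le\bar r+\bar r^{1-\beta}u$. Combining this with (5) and (11), for every $\mu$ and every state there is a move whose expected cost (3) is at most
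$$c_0=1/T+\bar r+\Lambda\sqrt\tau .$$

*One round in the worst case.* Each move has a cost function in $C(\Omega_X)$. Suppose that, for some $c'>c_0$, their convex hull is disjoint from the open convex set $\{f:\max f<c'\}$.

The Hahn–Banach and Riesz theorems give a nonzero signed measure separating the two sets. It is nonnegative, since the second set is closed under subtracting nonnegative functions. After normalization, it is a distribution $\mu$ under which every move costs at least $c'$. This contradicts the preceding bound.

Hence the mixture chosen by Algorithm 1 costs at most $c_0+1/T$ against every $(w,b)$.

*Summation.* Apply this bound to $(w^*,b_t)$, conditionally on the past, and sum over $t$. The terms $F_t(w^*)$ telescope. By nonnegativity and (2),
$$\mathbb E\operatorname{Regret}(T)\le Tc_0+1+\Lambda F_1(w^*)\lesssim\bar rT=(\Gamma d)^{1/\beta}T^{1-1/\beta}.\qquad∎$$

### A.3 Proof of Proposition 1

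Run Algorithm 1 for $T$ rounds, and draw $t$ uniformly from $\{1,\dots,T\}$. On a fresh pool, serve the response that the algorithm would draw in state $F_t$. Since $X_t$ is independent of $F_t$, the expected shortfall is $\mathbb E\operatorname{Regret}(T)/T$. Theorem 1 makes this at most $\varepsilon$ for the stated $T$. ∎

## Appendix B. Proofs of the Lower Bounds

We draw the user at random, so it suffices to consider deterministic learners.

### B.1 Proof of Theorem 2(a) and 2(b)

*Instance.* The pool is always $\{0,1\}^d$. Let $w^*=\varepsilon s/d$, where $\varepsilon\le1$ and $s$ is uniform on $\{\pm1\}^d$. Set
$$\zeta=4\varepsilon\sqrt{\ln(200T)/d},\qquad h=\theta\min\{1,\zeta\}^\alpha .$$

The adversary maintains a vector $\hat w$, initially zero. On a query with difference $v$, it repeats the following update while $|\langle w^*-\hat w,v\rangle|>\zeta/2$:
$$\hat w\leftarrow\hat w+\operatorname{sign}\big(\langle w^*-\hat w,v\rangle\big)\frac{\zeta v}{2\|v\|_2^2}.$$
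Each update reduces $\|w^*-\hat w\|_2^2$ by at least $\zeta^2/(4d)$. The adversary then answers as follows.

- If $|\langle\hat w,v\rangle|>\zeta/2$, it returns $\operatorname{sign}\langle\hat w,v\rangle$, which is the correct label.
- Otherwise $|\langle w^*,v\rangle|\le\zeta$, and it uses bias $h\operatorname{sign}\langle w^*,v\rangle$.

This rule defines a bias for every possible query and satisfies Assumption 1.

*Information.* Let the transcript $H$ contain all labels, together with the round and sign of each of the $K$ updates. It determines $\hat w$ and all served responses. Write $\mathcal I=I(s;H)$. Independence of the coordinates and Pinsker's inequality give
$$\sum_j\mathbb E\big(\mathbb E[s_j\mid H]\big)^2\le2\mathcal I.\tag{12}$$
The conditional mean minimizes squared error, so
$$\frac{\varepsilon^2}{d^2}(d-2\mathcal I)\le\mathbb E\|w^*-\hat w\|_2^2\le\frac{\varepsilon^2}d-\frac{\zeta^2}{4d}\mathbb EK .$$
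Consequently, $\ln(200T)\,\mathbb EK\le\mathcal I/2$.

Compare the transcript with the following reference law. It gives each update record of length $K$ probability $0.99(200T)^{-K}$. Given the record, it generates the deterministic labels as above and all other labels by fair coins. Each of the latter contributes at most $h^2$ to the divergence. Therefore
$$\mathcal I\le Th^2+\ln(200T)\,\mathbb EK+\ln(1/0.99),$$
and so $\mathcal I\le2Th^2+0.021$.

*Regret.* If $Th^2\le d/50$, then $\mathcal I\le d/8$. By (12), any response determined by $H$ has expected shortfall at least
$$\frac\varepsilon2\Big(1-\sqrt{2\mathcal I/d}\Big)\ge\frac\varepsilon4 .$$

For (a), take $\varepsilon=1$ and use the first $\min\{T,\lfloor d/(50\theta^2)\rfloor\}$ rounds. If this number is zero, the first round already has expected shortfall $1/2$.

For (b), take
$$\varepsilon=\min\left\{1,\ \frac{\sqrt d}{4\sqrt{\ln(200T)}}\Big(\frac d{50\theta^2T}\Big)^{1/(2\alpha)}\right\}.\qquad∎$$

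### B.2 Proof of Theorem 2(c)

We hide one good response behind two random gates. Comparisons with nearby responses give weak signals about a short secret. Comparisons with distant responses give strong signals, but detecting them requires learning a long secret.

Fix $k=1+\lceil15/\delta\rceil$. A *gate of size $p$* has a uniform secret $s\in\{\pm1\}^{k\times p}$. In each round it draws a fresh public challenge $B=(j_l,v_l)_{l\le k}$ uniformly from $([p]\times\{\pm1\})^k$. Define
$$\xi_l=v_ls_{l,j_l},\qquad G=\#\{l:\xi_l=-1\},\qquad\psi=\Big(1+\sum_l\xi_l\Big)\prod_l\xi_l .$$
The gate is *open* if $G=0$, which has probability $2^{-k}$. In that case $\psi=k+1$. Otherwise $|\psi|\le k-1$.

The quantity $G$ is linear in $2kp$ scores. Give coordinate $(l,j,v)$ the weight $\mathbf 1\{v\ne s_{l,j}\}$, and let $\mathbf 1_B$ indicate the $k$ coordinates of the challenge. Their inner product is $G$.

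**Lemma 5 (An undetectable gate).** Consider $T_0$ rounds. Based on the transcript so far and the current challenge, at most $N$ rounds are declared *active*. In an active round the label has mean $h(\psi-k)$, where $0\le h\le1/(4k)$. All other observations have conditional laws that do not depend on $s$.

Suppose $Nh^2\le p^{1-\delta}$ and $T_0h^2\le p^4$. Then replacing every active mean by $-kh$ changes the law of the transcript by $o(1)$ in total variation, uniformly as $p\to\infty$.

**Proof.** Fix a round. Let $s,s'$ be independent draws from the posterior given the earlier rounds, and put $\omega=\max_l|\langle s_l,s'_l\rangle|/p$.

The function $\psi$ is a sum of $k+1$ monomials $\prod_{l\in J}\xi_l$ with $|J|\ge k-1$. Averaged over the fresh challenge, the squared posterior mean of such a monomial equals the posterior expectation of $\prod_{l\in J}(\langle s_l,s'_l\rangle/p)$. Bounding KL divergence by $\chi^2$ divergence, this round contributes at most
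$$2h^2(k+1)^2\,\mathbb E\omega^{k-1}\tag{13}$$
to the divergence of the original transcript from the modified one.

Let $\mathcal L(s)$ be the likelihood ratio of the earlier rounds given $s$, relative to the modified law. Write $\mathbb E_0$ for expectation under that law. Each active round multiplies the conditional expectation of $\mathcal L(s)\mathcal L(s')$ by at most $1+2(k+1)^2h^2$. With $u=p^{1-\delta}$,
$$\mathbb E_0[\mathcal L(s)\mathcal L(s')]\le e^{2(k+1)^2u}.$$

The posterior density relative to the prior is $\mathcal L(s)/\bar{\mathcal L}$, where $\bar{\mathcal L}$ is the prior average of $\mathcal L$. Under the original law, $\Pr(\bar{\mathcal L}<e^{-u})\le e^{-u}$. Applying Hoeffding's inequality under the prior gives
$$\Pr(\omega>p^{-\delta/3})\le e^{-u}+e^{u+2(k+1)^2u}\cdot2k\,e^{-p^{1-2\delta/3}/2}.$$
This is smaller than every inverse power of $p$ for large $p$. Hence $\mathbb E\omega^{k-1}=O(p^{-5})$.

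Summing (13) over the rounds gives total divergence $O(1/p)$. Pinsker's inequality completes the proof. ∎

*Pool.* Fix a rational $\rho\in(0,1]$ with $\rho^\alpha\le1/(4k)$, and set
$$n=\lceil d^{1/(1+2\alpha)}\rceil,\qquad M=\Big\lfloor\frac d{(4k+1)n}\Big\rfloor,\qquad m=nM,\qquad\varepsilon=\frac\rho{5kn}.$$
For large $d$, we have $m=\Theta(d)$.

Responses are indexed by positions $i=(j,c)\in[n]\times[M]$, ordered lexicographically. Call $j$ the *segment* and $c$ the *class*. Let $n_{c'}(i)$ count the positions of class $c'$ that come after $i$.

Gate 1 has size $n$, and gate 2 has size $m$. Their secrets and challenges are independent. Given challenges $B_1,B_2$, response $i=(j,c)$ has three groups of scores:

- the vector $\varepsilon e_i\in\mathbb R^m$;
- for each class $c'$, a separate block equal to $2\varepsilon n_{c'}(i)\mathbf 1_{B_1}$;
- a block equal to $2\varepsilon(n-j)\mathbf 1_{B_2}$.

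There are $(4k+1)m\le d$ scores, all in $[0,1]$. Pad with zeros if necessary.

*User.* Fix a special position $i^*=(j^*,c^*)$. Put weight $1$ on coordinate $i^*$ of the first group. Put the weights of gate 1 on the block of class $c^*$, and those of gate 2 on the last block. All other weights are zero. The utility of $i=(j,c)$ is
$$\varepsilon\mathbf 1\{i=i^*\}+2\varepsilon G_1n_{c^*}(i)+2\varepsilon G_2(n-j).$$

For a pair, let $z$ be the utility of the later response minus that of the earlier one. Then $|z|\le\rho/n$ within a segment, and $|z|\le\rho$ always.

If the later response is not $i^*$, then $z\le0$. If it is $i^*$, then $z\ne0$. In that case, $z>0$ within a segment exactly when gate 1 is open, and $z>0$ across segments exactly when both gates are open.

*Labels.* Let $h_1=\theta(\rho/n)^\alpha$ and $h_2=\theta\rho^\alpha$. The bias in favor of the later response is:

| | Later response is not $i^*$ | Later response is $i^*$ |
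|---|---|---|
| Same segment | $-kh_1$ | $h_1(\psi_1-k)$ |
| Different segments | $-kh_2$ | $h_2(\mathbf 1\{G_1=0\}\psi_2-k)$ |

Every entry lies in $[-1/2,1/2]$ and has the sign of $z$ whenever $z\ne0$. Its magnitude is at least $h_1$ in the first row and at least $h_2$ in the second. Assumption 1 therefore holds.

*Indistinguishability.* Let $N=\lfloor m^{1-\delta}/\theta^2\rfloor$ and $T_0=\lfloor mN/10\rfloor\le T$. The *null process* always uses the first column of the table, so it does not depend on $i^*$.

Let $C_i$ count, during the first $T_0$ rounds, the times that $i$ is served plus the times that it is the later member of the query. Since $\sum_iC_i\le2T_0$, we can choose $i^*$ with $\mathbb EC_{i^*}\le N/5$ under the null. The event $C_{i^*}\le N$ then has null probability at least $4/5$.

Truncate the true process so that only the first $N$ queries with later member $i^*$ use the second column. This does not change the probability of $C_{i^*}\le N$. Now apply Lemma 5 twice.

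1. Condition on the secret of gate 1, and remove the term involving $\psi_2$. This is permitted because $Nh_2^2\le m^{1-\delta}$ and $T_0h_2^2\le m^2$.
2. Remove $\psi_1$ from the resulting process. Since $m\le n^{1+2\alpha}\le n^2$, we have $Nh_1^2\le m^{1-\delta}n^{-2\alpha}\le n^{1-\delta}$ and $T_0h_1^2\le n^4$.

The result is the null process. Thus, for large $d$, the true process has $C_{i^*}\le N$ with probability at least $3/4$.

*Regret.* The number of rounds in which both gates are open is binomial with mean $4^{-k}T_0$. For large $d$, it is at least half this mean with probability at least $3/4$. In each such round, every response other than $i^*$ has shortfall $\varepsilon$. Therefore
$$\mathbb E\operatorname{Regret}(T)\ge\frac\varepsilon2\Big(\frac{4^{-k}T_0}2-N\Big)=\Omega\Big(\frac{m^{2-\delta}}{n\theta^2}\Big)=\Omega\Big(\frac{d^{-\delta}D_\alpha}{\theta^2}\Big).\qquad∎$$

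### B.3 Proof of Proposition 2

Hoeffding's inequality and a union bound give $u_1,\dots,u_N\in\{\pm1\}^d$ with $|\langle u_i,u_j\rangle|\le d/5$ for $i\ne j$. Use the pool $x_i=(\mathbf 1+u_i)/2$. Draw $i^*$ uniformly, and let the cone have rows
$$\frac{4u_{i^*}}{5d}\pm\frac{e_l}5,\qquad l=1,\dots,d.$$

Each row has $\ell_1$ norm at most $1$. For $i\ne i^*$, its inner product with $x_{i^*}-x_i$ is at least $8/25-1/5=3/25$. Every such $x_i$ therefore has preference gap at least $3/25$.

For distinct $i,j\ne i^*$, the first term of a row contributes at most $4/25$ in absolute value on $x_i-x_j$. Choosing a coordinate where these responses differ gives two rows with inner products of opposite signs. The pair is incomparable, so its label is a fair coin.

Run the learner on fair coins for $\lfloor N/6\rfloor$ rounds. It serves or compares at most $N/2$ responses, so it avoids $x_{i^*}$ with probability at least $1/2$. The true interaction can be coupled to coincide with this run on that event. ∎
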